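# Exponential Expected Hitting Time of Evolutionary Neural Architecture Search under the Upper-Triangular Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Evolutionary computation-based neural architecture search (ENAS) often stores a network as an upper-triangular adjacency matrix and a list of operations. The existing analysis of its expected hitting time (EHT) measures progress between encodings, although fitness belongs to the encoded architecture. This paper studies the ideal case in which fitness ranks architectures by their graph edit distance to a target. We prove that, for almost every target with $v$ nodes, the $(\lambda+\lambda)$-ENAS algorithm with bitwise mutation needs $\exp(\Omega(v\ln v))$ generations. This holds for every polynomial population size and every tie-breaking rule. With high probability, the algorithm does not even come within $v^{3/2-\gamma}$ edits of the target in that time, for any fixed $\gamma>0$. The order of the exponent is tight for $\lambda=1$. The cause is the fixed node order: if mutation may change it, the EHT is $O(v^4)$ for every target.

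**Index Terms**—Neural architecture search, expected hitting time, encoding, graph edit distance, branching random walk.

## I. Introduction

Neural architecture search treats network design as optimization over labeled directed acyclic graphs (DAGs). ENAS algorithms approach this problem by mutating and selecting encoded graphs. A common encoding, used in NAS-Bench-101 [2], orders the nodes and stores one bit for each forward edge.

Lv, Qian, Yen, and Sun [1] initiated the EHT analysis of $(\lambda+\lambda)$-ENAS with this encoding. Their lower bounds combine drift analysis with a distribution fitted from experiments. They assume a unique optimum and use the Hamming distance between encodings of length $n$. Because every step toward the optimum is counted as accepted, their one-bit and bitwise bounds never exceed $O(n^2)$. Later work [3], [4] proves polynomial runtimes for encodings that count blocks and have no adjacency matrix. For bit strings, the $(\lambda+\lambda)$ evolutionary algorithm needs $\Theta(n+n\ln n/\lambda)$ generations on OneMax [5], and the general lower bounds for functions with many optima are also polynomial [5], [6].

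One architecture, however, can have many encodings. The natural counterpart of OneMax is therefore the graph edit distance to a target. Qiu and Miikkulainen [7] use this distance to compare the one-step improvement of several operators, but do not analyze complete runs. The problem looks easy, since every non-optimal architecture has an improving edit. We ask whether ENAS can solve it.

There have been warnings about encodings. White et al. [10] show that their choice affects performance. Goldman and Punch [8] study the restrictions imposed by node order in Cartesian genetic programming, and propose reordering and order-free variants. Urfalioglu and Arikan [9] observe that symmetry-breaking constraints can create local optima. The existence of local optima does not show that a run reaches them, and to our knowledge no superpolynomial bound was known for the edit-distance problem. Our contributions are as follows.

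1) We prove that $(\lambda+\lambda)$-ENAS fails for $\exp(\Omega(v\ln v))=\exp(\Omega(\sqrt n\ln n))$ generations on almost every target, even when only an approximation is required (Theorem 1). The proof needs neither fitted data nor a unique optimum.

2) We develop a method for following a population among exponentially many competing fitness peaks. It compares all peaks with one reference process whose speed need not be known.

3) We prove an upper bound with the same order of exponent for $\lambda=1$ (Theorem 2). We also show that order-free mutation gives polynomial time with the same search space and fitness (Theorem 3).

Section II gives the preliminaries, and Section III develops the method. Section IV proves the lower bound. Section V studies two cases with upper bounds, and Section VI concludes.

## II. Preliminaries

### A. Search Space and Fitness

We use the combination encoding of [1]. The nodes occupy positions $1,\dots,v$, with the input first and the output last. A solution $x$ has $N=\binom v2$ edge bits $x_{ij}$, $i<j$, and operations $x_i\in\{0,\dots,L\}$, $1<i<v$. Here $L\ge1$ is constant. These $n=N+v-2$ entries are called *genes*. We put $x_{ij}=0$ for $i>j$.

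Let $A$ be a target solution. An *alignment* is a permutation $\pi$ of the positions that fixes $1$ and $v$. Define

$$d_\pi(x)=\#\{(i,j):i\ne j,\ x_{ij}\ne A_{\pi(i)\pi(j)}\}+\#\{1<i<v:x_i\ne A_{\pi(i)}\},\qquad d(x)=\min_\pi d_\pi(x).$$

Thus $d(x)$ is the least number of edge insertions, edge deletions, and operation changes that turn $x$ into an architecture isomorphic to $A$. An alignment attaining the minimum is *active* for $x$.

A fitness function $f$ is *faithful* if $d(x)<d(y)$ implies $f(x)>f(y)$. The hitting time is the first generation containing a solution with $d=0$, and the EHT is its expectation.

### B. Mutation-Based ENAS Algorithms

The initial population $P_0$ consists of $\lambda$ independent uniform solutions. In each generation every member produces one child, and the fittest $\lambda$ of the $2\lambda$ solutions survive. A mutated gene takes a uniformly random different value. We consider these operators from [1].

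- **One-bit mutation** changes one gene. It is chosen uniformly (Mutation#1), or with weight $1$ for edge bits and weight $L$ for operations (Mutation#2).
- **Bitwise mutation** changes each gene independently with probability $1/n$ (Mutation#4).

For a faithful fitness function, selection keeps $\lambda$ solutions of smallest $d$. We allow ties in $d$ to be broken by any rule, which may depend on the target and the history.

Let $D(t)=\min_{x\in P_t}d(x)$. Neither $D(t)$ nor the largest distance in the population ever increases. A population is *level* if all its members have the same distance.

### C. Probabilistic Tools

We write w.h.p. for "with probability $1-o(1)$ as $v\to\infty$". We assume that $v$ is large and omit immaterial rounding. Two known results are used.

**Bounded differences [14].** Let $F$ depend on $m$ independent variables, each of which can change $F$ by at most $a$. Then each of the events $F-\mathbb EF\ge y$ and $F-\mathbb EF\le-y$ has probability at most $\exp(-2y^2/(ma^2))$.

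**Hammersley–Kingman–Biggins theorem (see [15]).** Start with one particle at $0$. In every generation, each particle stays and adds a child displaced by an independent copy of $\xi$. Suppose that $\phi(\theta)=\mathbb Ee^{\theta\xi}$ is finite for all $\theta>0$. Then the maximal position $W_j$ after $j$ generations satisfies
$$W_j/j\to\inf_{\theta>0}\theta^{-1}\ln(1+\phi(\theta))\quad\text{almost surely.}$$

## III. The Proposed Method

Each alignment defines a OneMax-like peak, but only alignments that put the target in topological order lead to the optimum. We first show that the initial population is closest to a wrongly ordered peak. We then bound how fast the population can approach each peak. Section IV uses these bounds to show that the correctly ordered peaks do not catch up.

### A. Common Configuration

The *center* of $\pi$ is the bit string $c_\pi=(A_{\pi(i)\pi(j)})_{i<j}$. Let $b(\pi)=\sum_{i<j}A_{\pi(j)\pi(i)}$ count the target edges that point backward under $\pi$. The encoding has no bits for these edges. With $H$ denoting Hamming distance on edge bits,

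$$H(x,c_\pi)+b(\pi)\le d_\pi(x)\le H(x,c_\pi)+b(\pi)+v. \tag{1}$$

Let $H_\pi(t)=\min_{x\in P_t}H(x,c_\pi)$. Write $\operatorname{inv}(\pi)$ for the number of inversions of $\pi$, and $\Delta(\pi,\sigma)$ for the number of positions where $\pi$ and $\sigma$ differ. Put $\Gamma=v^{3/2}\sqrt{\ln v}$.

In Sections III and IV, the target is uniformly random and $\lambda$ is at most polynomial in $v$.

**Lemma 1.** *W.h.p. the following hold.*

*(a) For all $\pi$, $b(\pi)\le\operatorname{inv}(\pi)\le4b(\pi)+16v\ln v$.*

*(b) For all $\pi,\sigma$, with $\Delta=\Delta(\pi,\sigma)$,*
$$\tfrac12\Big[N-\tbinom{v-\Delta}{2}\Big]-\operatorname{inv}(\pi)-2\Gamma\le H(c_\pi,c_\sigma)\le\tfrac N2+2\Gamma .$$
*In particular, $H(c_\pi,c_\sigma)\ge\Delta v/4-\operatorname{inv}(\pi)-3\Gamma$.*

*(c) For any distinct target nodes $a,a'$, at least $v/5$ other nodes are adjacent to $a$ and not to $a'$, ignoring directions.*

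*Proof.* (a) The variable $b(\pi)$ is binomial with parameters $\operatorname{inv}(\pi)$ and $1/2$. If $\operatorname{inv}(\pi)\ge16v\ln v$, it is below $\operatorname{inv}(\pi)/4$ with probability at most $v^{-2v}$. Take a union bound.

(b) The centers differ at any pair $i<j$ with probability at most $1/2$. Equality holds if $\pi(i)<\pi(j)$ and $(\pi(i),\pi(j))\ne(\sigma(i),\sigma(j))$. Each target bit changes $H(c_\pi,c_\sigma)$ by at most $2$. A deviation of $2\Gamma$ from the mean therefore has probability at most $2v^{-4v}$. Take a union bound over the pairs of alignments.

(c) Each count is binomial with parameters $v-2$ and $1/4$, so it is below $v/5$ with probability $e^{-\Omega(v)}$. ∎

### B. Alignment Space Partition

Fix $0<\gamma<1/2$ and put $\alpha=\gamma/4$. Let $\Sigma_0$ be the set of alignments with at most $5v^{3/2-\gamma}$ inversions. For $a>0$, let $\Sigma_a$ be the set of alignments within $\Delta$-distance $av$ of $\Sigma_0$. By (1) and Lemma 1(a),

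$$d(x)\le v^{3/2-\gamma}\ \Longrightarrow\ \text{every active alignment of $x$ lies in }\Sigma_0. \tag{2}$$

The next proof combines a second moment with concentration, following Frieze [13]. Du, Gong, and Huang [12] use this approach for the overlap of undirected random graphs.

**Lemma 2.** *There is $\kappa=\kappa(\gamma)>0$ such that w.h.p.:*

*(a) $|H(x,c_\pi)-N/2|\le\Gamma$ for all $x\in P_0$ and all $\pi$;*

*(b) $D(0)\le N/2$, and $H_\pi(0)\ge D(0)+\kappa\Gamma$ for all $\pi\in\Sigma_{2\alpha}$.*

*Proof.* Fix a target satisfying Lemma 1. For a uniform $x$, the variable $X_\pi=N-2H(x,c_\pi)$ is a sum of $N$ independent signs. Part (a) follows from bounded differences and a union bound.

Put $K=\frac12v\ln v$ and $a=\sqrt{2NK}\sim\Gamma/\sqrt2$. By counting inversion tables, at most $\binom{I+v}{v}$ permutations have at most $I$ inversions. Hence
$$|\Sigma_{2\alpha}|\le|\Sigma_0|\,2^vv^{2\alpha v}\le e^{(1-\gamma+o(1))K}.$$
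Since $\Pr(X_\pi\ge\rho a)\le e^{-\rho^2K}$, w.h.p. we have $X_\pi\le\sqrt{1-\gamma/2}\,a$ for all initial solutions and all $\pi\in\Sigma_{2\alpha}$.

Next, split the internal positions into consecutive blocks of size $w=\lfloor\sqrt v\rfloor$, leaving fewer than $w$ positions fixed. Let $\mathcal B$ consist of the alignments that permute within blocks. Then $|\mathcal B|=e^{K+o(K)}$, and each member has at most $vw=o(\Gamma)$ inversions.

For the first initial solution, let $Z$ count the $\pi\in\mathcal B$ with $X_\pi\ge a$. Stirling's formula gives $\Pr(X_\pi\ge a)=e^{-K+o(K)}$, so $\mathbb EZ\ge e^{-o(K)}$.

At most $|\mathcal B|2^vw^{(1-z)v}\le e^{(2-z)K+o(K)}$ pairs $\pi,\sigma\in\mathcal B$ agree at exactly $zv$ positions. By Lemma 1(b), their centers agree at no more than $(1+z^2+o(1))N/2$ bits. The sum $X_\pi+X_\sigma$ is twice a sum of signs over these bits, so
$$\Pr(X_\pi\ge a,\ X_\sigma\ge a)\le e^{-2K/(1+z^2)+o(K)}.$$
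Because $(2-z)(1+z^2)=2-z(1-z)^2\le2$, we obtain $\mathbb EZ^2\le e^{o(K)}$. Thus $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-o(K)}$.

Each bit of $x$ changes $F=\max_{\pi\in\mathcal B}X_\pi$ by at most $2$. The upper tail bound now forces $\mathbb EF\ge(1-o(1))a$, and the lower tail bound gives $F\ge(1-o(1))a$ w.h.p. By (1), $D(0)\le N/2-(1-o(1))a/2$. Comparison with the bound for $\Sigma_{2\alpha}$ proves (b). ∎

### C. The Reference Process

Put $J=\lceil\ln v\rceil$ and $R=\lceil\log_2\lambda\rceil$. Let $k$ be the number of mutated genes. The *capped* operator replaces $k$ by $0$ whenever $k>J$. Since $\Pr(k>J)\le1/J!=v^{-\omega(1)}$, the capped and actual runs agree w.h.p. for $v^3$ generations. We use the capped operator until stated otherwise. Note that $\Pr(k=1)\ge1/e$.

Let $\nu(p,\delta)$ be the law of a sum of $k$ independent terms. Each term is $0$ with probability $\delta$. Otherwise it is $+1$ with probability $p$ and $-1$ with probability $1-p$.

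The *reference process* for such a law $\nu$ starts with $\lambda$ particles at $0$. In each generation every particle adds a child displaced by an independent sample of $\nu$, and the highest $\lambda$ particles survive. Let $M_t(\nu)$ be the highest position at time $t$. The coupling, spread, and subadditivity arguments in Lemmas 3 and 4 are adapted from Bérard and Gouéré [11].

**Lemma 3.** *Consider $\lambda$ individuals with real scores. In each generation each has a child, whose score is the parent's score plus a label. The labels are independent given the past. Then $\lambda$ individuals survive, by a rule that may use everything observed so far.*

*(a) If the initial scores are at most $0$ and each label is conditionally stochastically at most $\nu$, then the top score at time $t$ is stochastically at most $M_t(\nu)$.*

*(b) If the initial scores are at least $0$, each label is conditionally stochastically at least $\nu$, and the highest scores survive, then the top score is stochastically at least $M_t(\nu)$.*

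*Proof.* Pair individuals and particles by rank, and couple each label with the corresponding displacement in the assumed order. The rankwise inequality passes to the two pools of size $2\lambda$, and then to the survivors. Use induction. ∎

Suppose that labels lie in $[-J,J]$ and the highest scores survive. If the top score is $m$, then $j$ generations later at least $\min(2^j,\lambda)$ scores are at least $m-jJ$. Hence

$$\text{after $R$ further generations, all scores lie in }[m-JR,\ m+JR]. \tag{3}$$

**Lemma 4.** *The speed $s(p,\delta)=\lim_t\mathbb EM_t(\nu(p,\delta))/t$ exists. With $\zeta(t)=\sqrt{tv}\,\ln^3v$, for all $t\ge1$,*
$$\Pr\big(|M_t-s(p,\delta)t|>\zeta(t)\big)\le e^{-v\ln^2v}.$$

*Proof.* By (3), the particles are always within $2JR$ of each other. Lemma 3 gives
$$\mathbb EM_t+\mathbb EM_u-2JR\le\mathbb EM_{t+u}\le\mathbb EM_t+\mathbb EM_u.$$
By Fekete's lemma, the limit $s$ exists and $st\le\mathbb EM_t\le st+2JR$.

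Index the displacements by generation and rank. Changing all displacements of one generation changes each order statistic by at most $2J$, and later generations do not enlarge this bound. Apply bounded differences to the $t$ generations. ∎

Write $s(p)=s(p,0)$. Part (c) of the next lemma will imply that no selection rule can approach two distant centers at full speed.

**Lemma 5.** *(a) $s(p)\ge p/e$.*

*(b) For $p<p'$, $\ 0\le s(p',\delta)-s(p,\delta)\le2J(p'-p)/p'$.*

*(c) For every $\delta_0>0$ there is $\eta\in(0,1)$, independent of $v$ and $\lambda$, such that $s(\frac12,\delta)\le s(\frac12)-\eta$ for all $\delta\ge\delta_0$ and all large $v$.*

*Proof.* (a) The maximum never decreases, and the top particle has a child one unit higher with probability at least $p/e$.

(b) Monotonicity follows from Lemma 3. For the other inequality, run the process for $\nu(p',\delta)$. Give each birth a second label by changing each $+1$ term to $-1$ independently with probability $1-p/p'$. The second labels have law $\nu(p,\delta)$, and selection ignores them. The final top particle has expected second score at least $\mathbb EM_t(\nu(p',\delta))-2Jt(1-p/p')$. By Lemma 3(a), this is at most $\mathbb EM_t(\nu(p,\delta))$.

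(c) *Large populations.* Put $\phi_\delta(\theta)=\delta+(1-\delta)\cosh\theta$ for one-bit mutation, and $\phi_\delta(\theta)=\exp((1-\delta)(\cosh\theta-1))$ for bitwise mutation. This bounds the moment generating function of $\nu(\frac12,\delta)$. Thus $\mathbb Ee^{\theta M_t}\le\lambda(1+\phi_\delta(\theta))^t$, and
$$s(\tfrac12,\delta)\le\theta^{-1}\ln(1+\phi_\delta(\theta)).$$

For $\delta=0$, the right side attains its infimum $s^*$ at a finite $\theta>0$. Indeed, it diverges at $0$, and at infinity it either diverges or tends to $1$ from below. Using this $\theta$ gives $s(\frac12,\delta)\le s^*-2\eta_1$ for some $\eta_1=\eta_1(\delta_0)>0$.

As $v\to\infty$, the law $\nu(\frac12,0)$ converges to the law with moment generating function $\phi_0$. We have $W_j\ge0$, so the Hammersley–Kingman–Biggins theorem and Fatou's lemma give a constant $j$ with $\mathbb EW_j\ge(s^*-\eta_1/2)j$ under the limit law. By Fatou's lemma again, $\mathbb EW_j\ge(s^*-\eta_1)j$ under $\nu(\frac12,0)$ for large $v$.

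If $\lambda\ge2^j$, a selection rule can choose the top particle every $j$ generations and keep its entire family for the next $j$ generations. Lemma 3(a) gives $s(\frac12)\ge s^*-\eta_1$, which suffices.

*Small populations.* Let $\lambda<2^j$, and run the process for $\nu(\frac12,\delta)$ in numbered slots. Form second labels by replacing each zero term with an independent fair sign. They have law $\nu(\frac12,0)$.

Call a generation *idle* if every birth has $k=1$ and a zero term. This has probability at least $(\delta_0/e)^\lambda$. Call it *special* if it and the preceding $R$ generations are idle. In a special generation all first scores are equal. We then let each slot keep its child if the child's sign is $+1$, and its parent otherwise. In other generations, ties are broken without looking at the added signs.

The genealogy of the slots is independent of the added signs. Given the original terms, the expected second score of the final top particle therefore exceeds its first score by half the number of special generations. Lemma 3(a) yields
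$$s(\tfrac12)\ge s(\tfrac12,\delta)+\tfrac12(\delta_0/e)^{\lambda(R+1)}.$$
The last term is bounded below by a positive constant because $\lambda<2^j$. ∎

### D. Progress Analysis

Put $g=2Lv$. Write $\hat s(h)=s(h/N)$, with $h/N$ truncated to $[0,1]$. Reveal the mutated genes of a child one at a time. Given the earlier ones, the next gene lies in a prescribed set of $h$ edge bits with probability in

$$\big[(h-g)/N,\ h/N\big]. \tag{4}$$

Applying (3) to the score $-d$ shows that $d\le D(t)+2JR$ throughout $P_t$ for $t\ge R$. For such $t$, any alignment $\sigma$ active for a member of $P_t$ therefore satisfies

$$H_\sigma(t)+b(\sigma)\le D(t)+2JR. \tag{5}$$

**Lemma 6.** *W.h.p. the following hold for all $\sigma$ and all integers $0\le h\le N$, $t\ge0$, $u\ge1$ with $t+u\le v^3$.*

*(a) If $H_\sigma(t)\ge h$, then $H_\sigma(t+u)\ge h-u\,\hat s(h+Ju+g)-\zeta(u)$.*

*(b) If every member $x$ of $P_t,\dots,P_{t+u-1}$ has an active alignment $\pi$ with $H(x,c_\pi)\ge h$, then $D(t+u)\le D(t)-u\,\hat s(h-g)+2\zeta(u)$.*

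*Proof.* (a) Give $x\in P_t$ the score $h-H(x,c_\sigma)\le0$. If a parent is within distance $h+Ju$ of $c_\sigma$, label its birth by the decrease in that distance. Otherwise label it $-J$. By (4), the labels are dominated by the reference law of speed $\hat s(h+Ju+g)$.

An individual that ends at distance below $h$ has all its ancestors since time $t$ within distance $h+Ju$. Its score is therefore exactly $h-H(x,c_\sigma)$. Apply Lemmas 3(a) and 4.

(b) Let $y$ be a child of $x$, with $\pi$ as in the hypothesis. Then $d(x)-d(y)\ge d_\pi(x)-d_\pi(y)$. By (4), this dominates the reference law of speed $\hat s(h-g)$. By (3), all members of $P_{t+R}$ have $d\le D(t)+JR$. Apply Lemmas 3(b) and 4 to the remaining $u-R$ generations, continuing with artificial labels if the hypothesis fails. The extra loss is at most $2JR\le\zeta(u)$. The case $u\le R$ is trivial.

There are $v!\,v^{O(1)}$ statements, each failing with probability at most $e^{-v\ln^2v}$. ∎

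We also need a standard takeover estimate (compare [5]), which does not require capping.

**Lemma 7.** *Suppose that each child has its parent's architecture with probability at least $1/4$. Then the expected time until the population is level or $D$ decreases is $O(\ln2\lambda)$.*

*Proof.* While $D$ is unchanged, the number $j$ of best individuals never decreases. With probability at least $1/7$, at least $j/8$ of them are copied, by Markov's inequality applied to the number not copied. Then $j$ grows by a factor of at least $9/8$ or reaches $\lambda$. ∎

## IV. Lower Bound Analysis

**Theorem 1.** *Fix $0<\gamma<1/2$ and choose the target uniformly. Run $(\lambda+\lambda)$-ENAS on any faithful fitness function, with any tie-breaking rule, using either*

- *bitwise mutation and $\lambda\le v^{O(1)}$, or*
- *one-bit mutation and $\lambda\le v^{1/200}$.*

*W.h.p., every solution generated in the first $v^{v/300}$ generations has edit distance greater than $v^{3/2-\gamma}$ from the target. In particular, the EHT is at least $(1-o(1))v^{v/300}$ for all but an $o(1)$ fraction of the targets.*

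*Proof.* Fix a target and an initial population satisfying Lemmas 1 and 2. Steps 1–3 concern the capped run, on the event in Lemma 6. Step 1 preserves the initial lead of the wrongly ordered peaks, and Step 2 enlarges it. Step 3 carries it until the distance is $o(N)$. Step 4 shows that the remaining progress is too small to repair the order.

**1) The initial lead persists.** Put $t_0=v^{1.72}$ and $s_0=s(\frac12)$. Up to time $t_0$, each individual is within $Jt_0$ genes of an initial one. Hence

$$|H(x,c_\pi)-N/2|\le2Jt_0\quad\text{for all }\pi. \tag{6}$$

Apply Lemma 6 on $[0,t]$ for $t\le t_0$, with $h=H_\sigma(0)$ in (a) and $h=N/2-2Jt_0$ in (b). By Lemma 5(b), the speeds that occur are $s_0+O(J^2t_0/N)$. Both $J^2t_0^2/N$ and $\zeta(t_0)$ are $o(\Gamma)$. Therefore

$$D(t)\le D(0)-s_0t+o(\Gamma),\qquad H_\sigma(t)\ge H_\sigma(0)-s_0t-o(\Gamma). \tag{7}$$

Together with Lemma 2, this gives

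$$H_\sigma(t)\ge D(t)-2\Gamma\quad\text{for all $\sigma$ and all }t\le t_0. \tag{8}$$

It also gives $H_\sigma(t_0)\ge D(t_0)+\kappa\Gamma/2$ for $\sigma\in\Sigma_{2\alpha}$. By (5), every alignment $\pi$ active in $P_{t_0}$ satisfies

$$\pi\notin\Sigma_{2\alpha},\qquad b(\pi)\le3\Gamma. \tag{9}$$

**2) The lead grows.** Fix $\pi,\sigma$ such that $\delta=H(c_\pi,c_\sigma)/N$ lies in $[\alpha/3,\,2/3]$. Consider
$$\bar H(x)=\tfrac12\big(H(x,c_\pi)+H(x,c_\sigma)\big).$$
It changes only when a bit on which the centers agree is flipped. By (6), up to time $t_0$ every individual differs from the centers at $(1-\delta)N/2+O(Jt_0)$ of those bits.

By (4), the decrease of $\bar H$ at a birth is thus dominated by $\nu(\frac12+O(Jt_0/N),\delta)$. Initially $\bar H\ge N/2-\Gamma$. Let $\eta$ be given by Lemma 5(c) for $\delta_0=\alpha/3$. Lemmas 3–5 and a union bound over at most $(v!)^2$ pairs show that w.h.p.

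$$\bar H(y)\ge N/2-(s_0-\eta)t_0-O(\Gamma) \tag{10}$$

for all such pairs and all $y\in P_{t_0}$.

Now take $y\in P_{t_0}$, an alignment $\pi$ active for $y$, and any $\sigma\in\Sigma_\alpha$. By (9), $\Delta(\pi,\sigma)>\alpha v$ and $\operatorname{inv}(\pi)=O(\Gamma)$. Lemma 1(b) shows that (10) applies to this pair. Moreover, (7) gives
$$H(y,c_\pi)\le d(y)\le N/2-s_0t_0+o(\Gamma).$$
Subtracting this from twice (10) yields $H(y,c_\sigma)\ge N/2-s_0t_0+2\eta t_0-O(\Gamma)$. Since $\Gamma=o(t_0)$,

$$H_\sigma(t_0)\ge D(t_0)+\eta t_0\quad\text{for all }\sigma\in\Sigma_\alpha. \tag{11}$$

**3) The lead lasts until the distance is small.** Put
$$B=v^{1.7},\quad \tau=v^{1.67},\quad W=2J\tau,\quad s_1=\tfrac12v^{-0.01},\quad \ell=\lceil5\zeta(\tau)/s_1\rceil=O(v^{1.345}\ln^3v).$$
Call $\sigma$ *forbidden* if $\sigma\in\Sigma_\alpha$ or $b(\sigma)>B$. Let $T$ be the first time $t\ge t_0$ at which a forbidden alignment is active, or $D(t)\le v^{1.99}$, or $t=v^3$. We show that only the second event can occur.

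For $t<T$, every active alignment $\pi$ of every $x\in P_t$ satisfies $H(x,c_\pi)\ge D(t)-B-v$. This follows from (8) before $t_0$, and from (1) afterward. The value $D$ falls by at most $J$ per generation. So, for $u\le\tau$ and $t+u\le T$, Lemma 6(b) gives

$$D(t+u)\le D(t)-u\,\hat s\big(D(t)-B-W\big)+2\zeta(\tau). \tag{12}$$

Here $D(t)>v^{1.99}$, so the speed is at least $s_1$ by Lemma 5(a). Taking $u=\ell$ gives

$$D(t+\ell)\le D(t)-\tfrac35\ell s_1\le D(t)-3\zeta(\tau). \tag{13}$$

Iterating (13), we obtain

$$D(t-m)-D(t)\ge ms_1/2\qquad(6\ell\le m\le t\le T). \tag{14}$$

In particular, $T=O(v^{2.01})<v^3$.

Say that $\sigma$ has *lag* $m$ at time $t$ if
$$H_\sigma(t)\ge D(t-m)-B-2W.$$
Suppose this holds with $\ell\le m\le t$ and $t+\tau\le T$. Apply Lemma 6(a) with $h=D(t-m)-B-2W$, followed by (12) and (13):

$$\begin{aligned}H_\sigma(t+\tau)&\ge D(t-m)-B-2W-\tau\,\hat s\big(D(t-m)-B-W\big)-\zeta(\tau)\\&\ge D(t-m+\tau)-B-2W-3\zeta(\tau)\\&\ge D(t+\tau-m+\ell)-B-2W.\end{aligned}$$

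Thus $\sigma$ has lag $m-\ell$ at time $t+\tau$. The total loss of lag up to time $T$ is at most $T\ell/\tau=O(v^{1.685}\ln^3v)$.

At time $t_0$, every alignment has lag $m_0=B/(2J)$ by (8). Every alignment in $\Sigma_\alpha$ has the larger lag $m_0=\eta t_0/J$ by (11). In both cases the total loss is $o(m_0)$. Hence a lag of at least $m_0/2$ remains at the last time of the form $t_0+i\tau\le T$. Fewer than $\tau$ generations are then left, so (14) gives
$$H_\sigma(T)\ge D(T)+m_0s_1/4-B-3W.$$

If $b(\sigma)>B$, this violates (5), because $m_0s_1=\Omega(v^{1.69}/J)\gg W$. If $\sigma\in\Sigma_\alpha$, it also violates (5), because $m_0s_1=\Omega(v^{1.71}/J)\gg B$. So no forbidden alignment is active at time $T$. We conclude that

$$\text{every $x\in P_T$ has $d(x)\le2v^{1.99}$, and its active alignments lie outside $\Sigma_\alpha$.} \tag{15}$$

**4) The order cannot be repaired.** The actual run also satisfies (15) w.h.p. We condition on such a history up to the stopping time $T$ and use the uncapped operator from now on. All later population members have $d\le2v^{1.99}=o(v^2)$.

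Put $\varepsilon=1/200$ and $\beta=\min(\varepsilon,\alpha)/2$. For each $x\in P_T$, fix an active alignment $\pi$, and use the same $\pi$ for all descendants $y$ of $x$. *Row $i$* consists of the $v-1$ edge bits involving position $i$. Let $r_i(y)$ count the bits in this row where $y$ differs from $c_\pi$.

- Row $i$ is *regular* if $r_i(x)\le\varepsilon v$ and at most $\varepsilon v$ inversions of $\pi$ involve $i$.
- A regular row is *exposed* in $y$ if $2\varepsilon v\le r_i(y)\le6\varepsilon v$.
- The individual $y$ is *anchored* if at most $\beta v$ rows have $r_i(y)>6\varepsilon v$.

Both $H(x,c_\pi)$ and $\operatorname{inv}(\pi)$ are $O(v^{1.99})$. Hence all but $o(v)$ rows are regular, and the members of $P_T$ are anchored.

*Claim. Every anchored population member $y$ has $d(y)>v^{3/2-\gamma}$. Each of its exposed rows contains at least $\varepsilon v$ bits whose single flip decreases $d$.*

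To prove the claim, let $\sigma$ be active for $y$. We have $H(y,c_\pi)\le(3\varepsilon+\beta/2)v^2$ and $H(y,c_\sigma)=o(v^2)$. The triangle inequality and Lemma 1(b) give $\Delta(\pi,\sigma)\le14\varepsilon v$.

Consider a regular row $i$ with $r_i(y)\le6\varepsilon v$ and $\sigma(i)\ne\pi(i)$. By Lemma 1(c), at least $v/5$ positions $j$ have $\pi(j)$ adjacent to $\pi(i)$ but not to $\sigma(i)$. Discard those with $\sigma(j)\ne\pi(j)$ and those forming an inversion of $\pi$ with $i$. At each remaining pair $\{i,j\}$, the center $c_\pi$ has a $1$ and $c_\sigma$ has a $0$. So $y$ differs from $c_\sigma$ in at least $v/5-21\varepsilon v\ge\varepsilon v$ bits of row $i$.

Since $H(y,c_\sigma)=o(v^2)$, there are only $o(v)$ such rows. Consequently,
$$\Delta(\pi,\sigma)\le\beta v+o(v)\le\min(\varepsilon,\alpha)v.$$
As $\pi\notin\Sigma_\alpha$, we get $\sigma\notin\Sigma_0$, and (2) proves the first assertion.

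An exposed row with $\sigma(i)\ne\pi(i)$ was just shown to have at least $\varepsilon v$ differences from $c_\sigma$. If $\sigma(i)=\pi(i)$, the centers differ in at most $\varepsilon v$ bits of the row, so at least $2\varepsilon v-\varepsilon v$ differences remain. Flipping any of these bits decreases $d_\sigma$, and hence $d$. This proves the claim.

It remains to show that the population stays anchored. Consider the generations after $T$, up to and including the first one in which an unanchored individual survives. Call a generation *risky* if some child differs from its parent in an exposed row of the parent. Call it *improving* if some child has smaller $d$ than its parent.

Let $q=\Theta(v^{-2})$ be the probability that a given edge bit is flipped. A parent with $m$ exposed rows changes one of them with probability at most $mvq$. By the claim, it has a better child with probability at least $(m\varepsilon v/2)q/e$. Children are independent, so given the past,

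$$\Pr(\text{improving})\ge\tfrac{\varepsilon}{6}\Pr(\text{risky}). \tag{16}$$

An improving generation decreases $\sum_{y\in P_t}d(y)$, because truncation does at least as well as keeping the better member of each parent–child pair. There are therefore at most $2\lambda v^{1.99}$ improving generations. We now establish three events that hold w.h.p.

*(i) At most $v^{1.999}$ generations are risky.* For $\lambda\le v^{1/200}$, (16) bounds their expected number by $O(v^{1.995})$. For bitwise mutation and any polynomial $\lambda$, note that an improving generation starting from a level population decreases $D$. By (16), the expected number of risky generations starting from level populations is $O(v^{1.99})$. By Lemma 7, the expected number of generations starting from other populations is $O(v^{1.99}\ln v)$. Markov's inequality completes both cases.

*(ii) No child in a risky generation has more than $J$ mutated genes.* A generation in which some parent has an exposed row is improving with probability at least $v^{-2}$. The expected number of such generations is thus polynomial. In each of them, more than $J$ mutations occur in some child with probability at most $\lambda/J!=v^{-\omega(1)}$.

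*(iii) No child up to time $v^{v/300}$ has $\varepsilon v$ or more mutated genes.* For each child the probability is at most $1/\lceil\varepsilon v\rceil!=v^{-(1-o(1))v/200}$.

Suppose that (i)–(iii) hold and that a first unanchored member appears by time $v^{v/300}$. Along its lineage, at least $\beta v/2$ regular rows pass from $r_i\le\varepsilon v$ to $r_i>6\varepsilon v$, in steps smaller than $\varepsilon v$. Each such row receives at least $3\varepsilon v$ flips at births where it is exposed in the parent. A bit belongs to two rows, so the lineage receives at least $3\beta\varepsilon v^2/4$ flips in risky generations. By (i) and (ii), it receives at most $Jv^{1.999}$. This is a contradiction.

Thus all members stay anchored up to time $v^{v/300}$, and the claim gives $D>v^{3/2-\gamma}$ at that time. Since $D$ is the least distance generated so far, the first assertion of the theorem follows. Markov's inequality over the target gives the second. ∎

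## V. Case Study

We examine two algorithms to show that the exponent in Theorem 1 has the right order, and that the node order causes the slowdown.

### A. The (1+1)-ENAS Algorithm with Bitwise Mutation

**Theorem 2.** *For every target and every initial solution, $(1+1)$-ENAS with bitwise mutation, fitness $-d$, and acceptance of ties has EHT at most $v^{6v}$ for large $v$. With uniform initialization, its EHT is therefore $\exp(\Theta(v\ln v))$ for almost every target.*

*Proof.* Let $z_\pi$ be the solution with edge bits $c_\pi$ and operations $A_{\pi(i)}$, so that $d(z_\pi)\le b(\pi)$. Fix $m\ge1$. Let $U$ be the set of solutions with $d=m$ that no single gene change improves. If $\pi$ is active for $x\in U$, then $x=z_\pi$ and $b(\pi)=m$. Hence $|U|\le v!$.

Sort this $\pi$ by at most $N$ swaps of adjacent inverted entries. No swap increases $b$, and each changes at most $2v$ genes of $z_\pi$. The final solution is the target. After erasing loops, we obtain a path of at most $N$ steps from $x$ out of $U$. Each step is accepted and has probability at least $q_0=(nL)^{-2v}/4$.

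The restriction $Q$ of the transition matrix to $U$ is symmetric. Let $p_x$ be the probability of leaving $U$ from $x$. For $\psi:U\to\mathbb R$,
$$\langle\psi,(I-Q)\psi\rangle=\sum_{\{x,y\}\subseteq U}Q_{xy}(\psi_x-\psi_y)^2+\sum_{x\in U}p_x\psi_x^2\ \ge\ \frac{q_0}{N}\max_x\psi_x^2\ \ge\ \frac{q_0\|\psi\|^2}{N\,v!}.$$
The first inequality is Cauchy–Schwarz along the path from a maximizing $x$. The expected exit times are the entries of $(I-Q)^{-1}\mathbf 1$, so they are at most $N(v!)^{3/2}/q_0$.

Each exit either improves $d$ or is followed by an improvement with probability at least $1/(enL)$. There are at most $n$ positive values of $d$. The total expected time is at most $v^{(5.5+o(1))v}$. ∎

### B. The (λ+λ)-ENAS Algorithm with Order-Free Mutation

*Order-free mutation* applies one-bit or bitwise mutation to the operations and to all entries $x_{ij}$ with $i\ne j$, $i\ne v$, and $j\ne1$. The bitwise rate is the reciprocal of the total number of these genes. If the result has a directed cycle, the child is a copy of its parent. Otherwise it is sorted topologically, with the input first and the output last, and stored in the original encoding.

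This operator is essentially the full-matrix mutation of [7] with a cycle check, and it is analogous to the order-free variant in [8].

**Theorem 3.** *For every target, faithful fitness function, population size, and tie-breaking rule, $(\lambda+\lambda)$-ENAS with order-free mutation has EHT $O(v^4)$. With order-free bitwise mutation, the EHT is $O(v^2\ln2\lambda+v^4/\lambda)$.*

*Proof.* Let $d(x)>0$, and let $\pi$ be active for $x$. If $x$ has a wrong operation or an edge absent from the aligned target, correct it. Otherwise $x$ is a proper subgraph of the aligned target, so any missing edge can be added without creating a cycle. Sorting does not change $d$. Hence each best individual has a better child with probability $\Omega(v^{-2})$. At most $n$ improvements are needed, which proves the first bound.

For bitwise mutation, Lemma 7 gives an improvement or a level population in expected time $O(\ln2\lambda)$. A level population improves in expected time $O(1+v^2/\lambda)$. Sum over the values of $D$. ∎

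For example, take bitwise mutation and $\lambda=v^2$. On almost every target, allowing mutation to change the node order reduces the EHT from $\exp(\Omega(v\ln v))$ to $O(v^2\ln v)$.

## VI. Conclusion

A fitness function that ranks architectures perfectly does not suffice for efficient ENAS under the upper-triangular encoding. On almost every target, the population commits early to a wrong node order and remains at edit distance at least $v^{3/2-o(1)}$ for an exponential time. Under bitwise mutation, neither a polynomial population nor a special tie-breaking rule prevents this. Order-free mutation does.

The results are asymptotic and make no numerical prediction for cells with seven nodes. They concern the full search space of [1], without an edge budget or pruning of unused nodes. It remains open whether the exponent $3/2$ is optimal, and whether the lower bound extends to sparse targets, $q$-bit mutation, one-bit mutation with larger populations, and crossover.
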